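# The Price of a Constant Control Limit in Monitoring Finite Observation Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal test for a change in a sequence of $N$ observations uses a dynamic control limit, whereas the charts used in practice have constant limits. This article asks how much a constant limit can lose, at the same in-control average run length, over all pre-change and post-change distributions. For general observation sequences, and already for independent ones, the worst-case ratio of the detection delays is exactly $N$. For observations that are i.i.d. before and after the change, it is less than 3 for a family of tests that includes the CUSUM and Shiryaev-Roberts tests. For the Shiryaev-Roberts test it lies between $2N/(N+1)$ and $2N/(N-2)$, and it equals $2N/(N+1)$ for all sufficiently large $N$. We also show that the optimal Shiryaev-Roberts limit always lies between a constant and a straight line.

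*MSC 2010 subject classification.* Primary 62L10; secondary 62L15.

## 1 Introduction

A control chart in statistical process control consists of a statistic and a control limit, and it signals a change when the statistic reaches the limit. The limit is nearly always a constant, adjusted to give a prescribed in-control average run length (ARL$_0$).

For infinite sequences that are i.i.d. before and after the change, this practice is supported by exact results. The CUSUM test of Page (1954) is optimal under Lorden's measure (Moustakides 1986). The test of Shiryaev (1963) and Roberts (1966) minimizes the sum of the expected delays over all change-points (Pollak and Tartakovsky 2009).

For finite sequences, optimal limits depend on time; see Gapeev and Peskir (2006) and Uru *et al.* (2023) for Bayesian problems. Han, Tsung and Xian (2019), published as Han *et al.* (2022), constructed the optimal dynamic limit for $N$ arbitrarily dependent observations under a family of weighted measures of delay. They showed that it can improve on a constant limit, and noted that a constant limit is easier to determine. Time-varying limits also appear in the latency problem of Huang and Veeravalli (2025), and in the treatment of Pollak's measure by Tajer (2026), who gives a model in which every constant-limit Shiryaev-Roberts test is suboptimal.

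Two questions follow. How large can the loss caused by a constant limit be? Which feature of the observations keeps it bounded? We know of no earlier bound on this loss that holds for all distributions and all values of ARL$_0$. Asymptotic theory for a fixed pair of distributions does not give one, since the worst pair may vary with $N$ and with the limit.

In this paper we answer both questions for the measures of Han, Tsung and Xian (2019). Independence alone gives no protection: the delay can be $N$ times the optimum. If the distributions also do not vary with time, the factor is bounded by an absolute constant, and for the Shiryaev-Roberts test its sharp value tends to 2.

Worst-case guarantees for a single threshold are familiar from prophet inequalities (Samuel-Cahn 1984, Arnosti and Ma 2021). Those concern the selection of independent rewards, while here a dependent cost accumulates under a constraint on the mean stopping time. Our proofs use backward induction (Chow, Robbins and Siegmund 1971) and a finite-horizon version of the index of Gittins (1979), the "fair charge" of Weber (1992).

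Section 2 defines the price of a constant limit and states the main theorems. Section 3 bounds the optimal limit. Section 4 gives the extremal examples, and Section 5 contains concluding remarks. The proofs are in the Appendix.

## 2 Constant control limits for finite observations

Let $X_1,\dots,X_N$, $N\ge2$, be the observations and $\{\mathfrak F_n\}$ their filtration. Write $\mathbf P_k$ for their law when the change-point is $k$, and $\mathbf P_0$ when there is no change. Let $\Lambda_j^{(k)}$ be the ratio of the post-change to the pre-change conditional density of $X_j$. We assume that $\mathbf P_k\ll\mathbf P_0$ and that these ratios have no atoms under $\mathbf P_0$. A sequential test is a stopping time with values in $\{1,\dots,N+1\}$, and $\mathfrak T_N$ is the set of all tests.

### 2.1 Performance measures

Let $w_k\ge0$ be integrable and $\mathfrak F_{k-1}$-measurable weights, and put
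$$Y_0=0,\qquad Y_n=\sum_{k=1}^n w_k\prod_{j=k}^n\Lambda^{(k)}_j .$$
The generalized out-of-control average run length of a test $T$ is
$$D(T)=\sum_{k=1}^N\mathbf E_k\big(w_k(T-k)^+\big)=\mathbf E_0\sum_{n=1}^{T-1}Y_n. \tag{1}$$
The second equality follows by writing $(T-k)^+=\sum_{n=k}^N I(T>n)$ and changing the measure. The performance measure is $\mathcal J(T)=D(T)/\mathbf E_0T$.

For $c>0$, Han, Tsung and Xian (2019) define a dynamic limit and a test by
$$l_N(c)=c,\qquad l_n(c)=c+\mathbf E_0\big([l_{n+1}(c)-Y_{n+1}]^+\mid\mathfrak F_n\big),$$
$$T^*(c)=\min\{1\le n\le N: Y_n\ge l_n(c)\},$$
where $\min\emptyset=N+1$. The test with the same statistic and a constant limit $a>0$ is
$$T_a=\min\{1\le n\le N:Y_n\ge a\}.$$

**Definition 1.** *Let $\gamma=\mathbf E_0T_a$ and $D^*=\inf\{D(T):T\in\mathfrak T_N,\ \mathbf E_0T\ge\gamma\}$. The price of the constant limit $a$ is*
$$R=D(T_a)/D^*,\qquad\text{with } 0/0=1 .$$

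Theorem 1 of Han, Tsung and Xian (2019) states that, for $1<\gamma<N+1$, the infimum is attained by a test $T^*(c_\gamma)$ with ARL$_0$ equal to $\gamma$. Thus $R=\mathcal J(T_a)/\mathcal J(T^*(c_\gamma))$. Our proofs work directly with Definition 1.

By the *i.i.d. model* we mean independent observations with one density $p_0$ before the change and one density $p_1$ after it. Then $\Lambda_j^{(k)}=\Lambda_j=p_1(X_j)/p_0(X_j)$.

**Definition 2.** *The weights are monotone if $w_k=w(Y_{k-1})$, where $w\ge0$ is nonincreasing, $w(0)=1$, and $y+w(y)$ is nondecreasing.*

In the i.i.d. model such weights give
$$Y_n=\big(Y_{n-1}+w(Y_{n-1})\big)\Lambda_n. \tag{2}$$
For $w\equiv1$, $T_a$ is the Shiryaev-Roberts test and $\mathcal J$ is the measure $\mathcal J_{M_5,N}$ of Han, Tsung and Xian (2019) with $r=0$. For $w(y)=(1-y)^+$, $T_a$ is the CUSUM test and $\mathcal J$ is their measure $\mathcal J_{M_6,N}$.

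### 2.2 The price of a constant limit

We begin with the general case.

**Theorem 1.** *For all observation sequences, weights and limits, $R\le N$. For any monotone weights, the supremum of $R$ over all limits and all independent observation sequences, not necessarily identically distributed, equals $N$.*

The next theorem shows that the i.i.d. model behaves quite differently.

**Theorem 2.** *Consider the i.i.d. model with monotone weights, and let $\delta=\mathbf E_1(T_a-1)$. Then*
$$R\le\min\Big\{\frac{3N}{N+2},\ \frac{2N}{N+1-\delta}\Big\}.$$
*For each $w$ and $N$, the supremum of $R$ over $(p_0,p_1,a)$ is at least $2N/(N+1)$.*

The upper bound is close to 2 when the delay $\delta$ is a small fraction of $N$. Our main result removes this restriction for the Shiryaev-Roberts test and identifies the constant.

**Theorem 3.** *Consider the i.i.d. model with $w\equiv1$, and let $\rho_N$ be the supremum of $R$ over $(p_0,p_1,a)$.*

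*(i) For every $N\ge3$,*
$$\frac{2N}{N+1}\le\rho_N\le\frac{2N}{N-2}.$$

*(ii) There is an absolute constant $N_0$ such that*
$$\rho_N=\frac{2N}{N+1}\qquad\text{for all }N\ge N_0.$$

*(iii) For every $N$ and $(p_0,p_1,a)$, with $\mathcal J^*=D^*/\gamma$,*
$$\mathcal J(T_a)\le\mathcal J^*+\mathbf P_0(T_a>N)\,(1+\mathcal J^*).$$

Using Theorem 2 for $N\le10$ and Theorem 3 for $N>10$, we obtain the following.

**Corollary 1.** *For every $N$, $\rho_N\le5/2$, and $\rho_N\to2$ as $N\to\infty$.*

**Remark 1.** By (iii), a dynamic limit can help appreciably only when the in-control chart has an appreciable chance of reaching the end of the sequence. For fixed $(p_0,p_1,a)$ the error term vanishes as $N\to\infty$. Thus (iii) is a finite-sequence form of the theorem of Pollak and Tartakovsky (2009).

**Remark 2.** The sharp constants refer to the delay $(T-k)^+$ in (1). If $w\equiv1$ and $\mathbf E_k(T-k+1)^+$ is summed over $k\le N+1$ instead, then $\mathcal J$ becomes $1+\mathcal J$. In that convention (iii) bounds the price by $1+\mathbf P_0(T_a>N)\le2$, which we do not claim to be sharp.

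## 3 Optimal control limits

In the i.i.d. model with $w\equiv1$, the test $T^*(c)$ has a non-random equivalent control limit: it stops at the first $n$ with $Y_n\ge y_n(c)$ (Han, Tsung and Xian 2019, Theorem 3). The following theorem, which is used in the proof of Theorem 3(ii), bounds how fast this limit can fall.

**Theorem 4.** *For all $p_0$, $p_1$ and $c>0$, $y_n(c)$ is nonincreasing in $n$ and $y_n(c)/(N+1-n)$ is nondecreasing in $n$. In particular,*
$$\frac{N+1-n}{N}\,y_1(c)\le y_n(c)\le y_1(c),\qquad 1\le n\le N.$$

**Remark 3.** Both bounds are sharp, as is seen by induction from the recursion (A.4) below. If $\Lambda_1\to0$ in $\mathbf P_0$-probability, then $y_n(c)\to(N+1-n)c$. If $\Lambda_1\ge c/(1+c)$ almost surely, then $y_n(c)=c$ for all $n$, so a constant limit can be exactly optimal for a finite sequence.

## 4 Comparison and analysis of extremal examples

The lower bounds in Theorems 1–3 come from one construction. Fix $N$, monotone weights, and numbers $\beta_n\ge0$ and $u_n\in\{0,1\}$. Let $\varepsilon\downarrow0$. Under $\mathbf P_0$ the observations are independent, and $X_n$ is of one of three types:

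- *doubtful*, with probability $\beta_n\varepsilon$: $X_n=\varepsilon(1+\varepsilon(u_n+U))$, where $U$ is uniform on $(0,1)$;
- *large*, with probability $\varepsilon^2$: $X_n$ is uniform on $(A_n,A_n+1)$;
- *small*, otherwise: $X_n$ is uniform on $(0,\varepsilon^3)$.

Choose $A_n\sim\varepsilon^{-2}$ so that $\mathbf E_0X_n=1$. Let the post-change density of $X_n$ be $x$ times its pre-change density, so that $\Lambda_n=X_n$.

Consider the test $T$ with limits $\varepsilon(1+\varepsilon\theta_n)$, for fixed $\theta_n\ge0$. For small $\varepsilon$, a small observation causes no alarm and leaves $Y_n\le2\varepsilon^3$. Since $1\le y+w(y)\le1+y$, a doubtful observation preceded only by small ones causes no alarm with probability $\kappa_n+O(\varepsilon^2)$, where $\kappa_n=\mathbf P(u_n+U<\theta_n)$. The probability of a large observation, or of two doubtful ones, is $O(\varepsilon^2)$. Moreover, $Y_n=O(\varepsilon)$ before the alarm. Hence, by (1),
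$$N+1-\mathbf E_0T=\varepsilon\sum_{n=1}^N\beta_n(1-\kappa_n)(N+1-n)+O(\varepsilon^2), \tag{3}$$
$$D(T)=\varepsilon^2\sum_{n=1}^N\beta_n\kappa_n+O(\varepsilon^3). \tag{4}$$

### 4.1 Identically distributed observations

Take $\beta_n=1$ and $u_n=0$ for all $n$. For the constant limit $\theta_n=\theta\in(0,2/(N+1))$, the sums in (3) and (4) are $(1-\theta)N(N+1)/2$ and $N\theta$. For the dynamic limit $\theta_1=1$, $\theta_2=\dots=\theta_N=0$, they are $N(N-1)/2$ and $1$.

The second test has the larger ARL$_0$ for small $\varepsilon$. Therefore $\liminf_{\varepsilon\to0}R\ge N\theta$, which can be made arbitrarily close to $2N/(N+1)$.

### 4.2 Independent observations

Take $(\beta_1,u_1)=(1,1)$ and $(\beta_N,u_N)=(\beta,0)$ with $0<\beta<N$, and let the other $\beta_n$ vanish. For the constant limit $\theta_n=1$, the two sums are $N$ and $\beta$. For $\theta_1=2$, $\theta_2=\dots=\theta_N=0$, they are $\beta$ and $1$. Therefore $\liminf_{\varepsilon\to0}R\ge\beta$, which can be made arbitrarily close to $N$.

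Both examples rest on the fact that a false alarm at time $n$ costs $N+1-n$ units of run length. In Section 4.1 the constant limit spreads its tolerance of doubtful observations evenly over time. In Section 4.2 it spends all of it at the last step, where it is worth least.

### 4.3 Comparison for 60 observations

Table 1 evaluates the bounds at the sample size studied by Han, Tsung and Xian (2019).

**Table 1.** Worst-case price of a constant limit for $N=60$.

| Observations | Test | At least | At most |
|---|---|---|---|
| i.i.d. | Shiryaev-Roberts | 1.967 | 2.069 |
| i.i.d. | CUSUM | 1.967 | 2.904 |
| independent or dependent | either | 60 | 60 |

For a shift from $N(0,1)$ to $N(1,1)$, their simulations give CUSUM prices of about 1.08, 1.11 and 1.03 at ARL$_0\approx20$, 40 and 50. This normal model is thus far from the worst case.

## 5 Concluding remarks

We have obtained the following results. (i) A constant control limit can multiply the optimal delay by $N$, and by no more. (ii) In the i.i.d. model the factor is less than 3 for all monotone weights. (iii) For the Shiryaev-Roberts test the sharp factor is $2+O(1/N)$, and it is exactly $2N/(N+1)$ for large $N$.

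Our proof of Theorem 3(ii) gives $N_0=10^{12}$, with no attempt to optimize the constants, so (i) is the relevant statement for practical sample sizes. We conjecture that $\rho_N=2N/(N+1)$ for every $N$, and that the same value holds for the CUSUM test. Neither assertion is proved here.

## APPENDIX: PROOFS OF THEOREMS

The lower bounds were proved in Section 4. By Chebyshev's inequality we mean the fact that a nondecreasing and a nonincreasing function of one random variable have nonpositive covariance.

**Proof of Theorem 1.** Let $\mathbf E_0T\ge\mathbf E_0T_a$. Then
$$\mathbf E_0(T_a-T)^+\le\mathbf E_0(T-T_a)^+\le N\,\mathbf P_0(T>T_a).$$
We have $Y_n<a$ for $n<T_a$, and $Y_{T_a}\ge a$ on $\{T>T_a\}$. By (1),
$$D(T_a)\le D(T\wedge T_a)+aN\,\mathbf P_0(T>T_a),\qquad D(T)\ge D(T\wedge T_a)+a\,\mathbf P_0(T>T_a).$$
Hence $D(T_a)\le ND(T)$. $\square$

**Proof of Theorem 2.** Extend the observations beyond time $N$, and let $\tau_a=\inf\{n\ge1:Y_n\ge a\}$. A superscript $y$ means that the chain (2) starts at $Y_0=y$. Its paths are nondecreasing functions of $y$. For $n\ge0$ put
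$$\mu_n(f)=\mathbf E_0\big(f(Y_n);\tau_a>n\big),\qquad S_n=\mathbf P_0(\tau_a>n),\qquad C_n=\mathbf E_0(Y_n;\tau_a>n).$$
Deleting the first observation and starting again from 0 can only lower the path. Therefore
$$\mu_{n+1}(f)\le\mu_n(f)\quad\text{for every nonincreasing } f\ge0. \tag{A.1}$$
Write
$$K_m=\sum_{n=N+1-m}^NC_n,\qquad C=K_N=D(T_a),\qquad K=\sum_{m=1}^{N-1}K_m=\sum_{n=1}^N(n-1)C_n.$$
We first bound $K$ and then prove that $D^*\ge C-K/N$.

**Step I.** *Bounds on $K$.* Let $q_i(y)=\mathbf P_1^y(Y_1<a,\dots,Y_i<a)$. It is nonincreasing in $i$ and $y$, and $q_{i+j}(y)\le q_i(y)q_j(0)$. For $k\ge1$ and $j\ge0$ let
$$r_{k,j}=\mathbf E_k(w_k;\tau_a>k+j)=\mu_{k-1}(wq_{j+1}).$$
Then $C_n=\sum_{k+j=n}r_{k,j}$. The array $r_{k,j}$ is nonincreasing in $j$ and, by (A.1), in $k$.

For $k+j=n+1$ we thus have $nr_{k,j}\le(k-1)r_{k-1,j}+jr_{k,j-1}$, where terms with coefficient zero are omitted. Summing gives $nC_{n+1}\le(n+1)C_n$, so $C_n/n$ is nonincreasing. Chebyshev's inequality, with probabilities proportional to $n$, yields
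$$K\le\tfrac23(N-1)C. \tag{A.2}$$

For fixed $j$, the same inequality gives $\sum_{k=1}^{N-j}(k-1)r_{k,j}\le\frac{N-1-j}2\sum_{k=1}^{N-j}r_{k,j}$. Hence
$$K\le\frac{N-1}2C+\frac L2,\qquad L:=\sum_{k+j\le N}jr_{k,j}\le\delta C. \tag{A.3}$$
For the last inequality, write $L$ as the sum of $r_{k,i+l}$ over $i\ge0$, $l\ge1$, $k+i+l\le N$. Then use $r_{k,i+l}\le r_{k,i}q_l(0)$ and $\delta=\sum_{l=1}^Nq_l(0)$.

**Step II.** *A lower bound on $D^*$.* For $c>0$ define
$$V_0=0,\qquad Q_m(y)=c-y+\mathbf E_0^yV_{m-1}(Y_1),\qquad V_m=Q_m^+. \tag{A.4}$$
We display the argument $c$ when necessary. By induction, $Q_m$ is continuous and strictly decreasing in $y$, and nondecreasing in $m$ and $c$. Its unique zero $b_m(c)$ is therefore nondecreasing in $m$ and $c$. Since $l_n(c)-Y_n=Q_{N+1-n}(Y_n)$, the test $T^*(c)$ has the limits $y_n(c)=b_{N+1-n}(c)$.

By backward induction (Chow, Robbins and Siegmund 1971, Chapter 3),
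$$V_m(y)=\max_{0\le\sigma\le m}\mathbf E_0^y\sum_{j=0}^{\sigma-1}(c-Y_j), \tag{A.5}$$
where $\sigma$ ranges over stopping times. The maximum is attained by
$$\sigma_m=\min\{j\ge0:Y_j\ge b_{m-j}(c)\},\qquad b_0=0.$$
Likewise, $Q_m(y)$ is the maximum over $1\le\sigma\le m$.

It follows that $Q_m(a;c)$ is continuous and strictly increasing in $c$. It tends to $-a$ as $c\to0$ and is nonnegative at $c=a$. Hence there is a unique $c_m$ with $b_m(c_m)=a$, and $a=c_1\ge c_2\ge\dots>0$.

For $1\le m\le N$ and $t=N+1-m$, put
$$H_m(c)=c\sum_{n=t}^NS_n-\mu_t\big(V_m(\cdot\,;c)\big),\qquad G_m=K_m-H_m(c_m).$$
Note that $G_1=0$. By (A.5), every test satisfies $c(\mathbf E_0T-1)-D(T)\le\mathbf E_0V_N(Y_1)$, with equality for $T^*(c)$. For $c=c_N$ the right side is $\mu_1(V_N)$. Since $\gamma-1=\sum_{n=1}^NS_n$, we get
$$D^*\ge H_N(c_N)=C-G_N. \tag{A.6}$$

**Step III.** *A recursion for $G_m$.* Fix $1\le m<N$, and let $t=N+1-m$ and $c=c_{m+1}$. Then $V_{m+1}=Q_{m+1}$ on $[0,a)$, and $V_m=0$ on $[a,\infty)$. Integrating (A.4) gives
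$$C_n=cS_n-\mu_n(V_{m+1})+\mu_{n+1}(V_m),\qquad n\ge1. \tag{A.7}$$
The case $n=t-1$ says that $H_{m+1}(c)=C_{t-1}+H_m(c)$. Thus
$$G_{m+1}=K_m-H_m(c). \tag{A.8}$$

We next compare $c_m$ with $c$. Let $\zeta=\mathbf E_0\min\{\Lambda_1/a,1\}\in(0,1]$, and let $\sigma$, with $1\le\sigma\le m+1$, attain $Q_{m+1}(a;c)=0$. Using $\sigma\wedge m$ in the problem defining $Q_m(a;c_m)=0$, we obtain
$$(c_m-c)\,\mathbf E_0^a(\sigma\wedge m)\le\mathbf E_0^a(c-Y_m;\sigma>m)\le\mathbf P_0^a(\sigma\ge m)\,\mathbf E_0(c-\Lambda_1)^+.$$
The second inequality holds because $Y_m\ge\Lambda_m$ and $\Lambda_m$ is independent of $\{\sigma\ge m\}$. Now $m\mathbf P^a_0(\sigma\ge m)\le\mathbf E_0^a(\sigma\wedge m)$ and $c\le a$, so
$$c_m-c\le(1-\zeta)c/m. \tag{A.9}$$

With $\sigma_m$ taken at $c=c_{m+1}$, define
$$z(y)=\mathbf E_0^y\sum_{j=0}^{\sigma_m-1}Y_j,\qquad Z_m=\mu_t(z),\qquad e=\sum_{n=t}^NS_n-\mu_t\big(y\mapsto\mathbf E_0^y\sigma_m\big).$$
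The limits used by $\sigma_m$ do not exceed $a$, so $e\ge0$. By (A.5),
$$H_m(c)=ce+Z_m,\qquad H_m(c_m)\le c_me+Z_m.$$
By (A.8), it follows that
$$B_m:=K_m-G_{m+1}-Z_m=ce\ge0.$$
By (A.9), $G_{m+1}-G_m\le(c_m-c)e\le(1-\zeta)B_m/m$. Equivalently,
$$(m+1)G_{m+1}\le mG_m+K_m-Z_m-\zeta B_m. \tag{A.10}$$
Summing over $m$ gives
$$NG_N\le K-\sum_{m=1}^{N-1}(Z_m+\zeta B_m)\le K. \tag{A.11}$$
Thus $D^*\ge C-K/N$ by (A.6), and (A.2) and (A.3) give the two upper bounds. $\square$

**Proof of Theorem 3.** We keep the notation above and write $S=S_N=\mathbf P_0(T_a>N)$. We may assume that $C>0$.

**Step I.** *Convexity.* Since $w\equiv1$, the chain started at $y$ is
$$Y_i=y\Lambda_1\cdots\Lambda_i+\sum_{j=0}^{i-1}\Lambda_{j+1}\cdots\Lambda_i. \tag{A.12}$$
For a fixed stopping time $\sigma$ of the observations, the expectation in (A.5) is therefore affine in $y$, with slope $-\mathbf E_1\sigma$. Hence $V_m$ is convex and, with $d_m(y)=\mathbf E_1^y\sigma_m$,
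$$V_m(y')\ge V_m(y)-d_m(y)(y'-y),\qquad V_m(y)=\int_y^\infty d_m(u)\,du. \tag{A.13}$$
Pathwise, $\sigma_m$ is nonincreasing in $y$ and nondecreasing in $m$, so the same holds for $d_m(y)$. Consequently, for every $c>0$, the function $\Delta_m=V_m-V_{m-1}$ is nonnegative and nonincreasing.

**Step II.** *A second bound on $G_{m+1}$, and (iii).* Again let $1\le m<N$, $t=N+1-m$ and $c=c_{m+1}$. Sum (A.7) over $t\le n\le N$, and use (A.8) and (A.1):
$$G_{m+1}=\mu_{N+1}(V_m)-\sum_{n=t}^N\mu_n(\Delta_{m+1})\le\mu_{N+1}(V_m-m\Delta_{m+1}). \tag{A.14}$$

Since $\mathbf E_0^yY_1=y+1$, (A.4) and (A.13) give $\Delta_{i+1}(y)\ge c-y-d_i(y)$. For $y<b_i(c)$, (A.4) also gives $\Delta_{i+1}(y)=\mathbf E_0^y\Delta_i(Y_1)$. Iterating the second relation, using $\Delta_i\ge0$, and then applying the first, we find for $0\le j<m$ that
$$\Delta_{m+1}(y)\ge\mathbf E_0^y\big(\Delta_{m+1-j}(Y_j);\sigma_m>j\big)\ge\mathbf E_0^y\big(c-Y_j-d_{m-j}(Y_j);\sigma_m>j\big).$$
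Summing over $j$ yields
$$V_m(y)-m\Delta_{m+1}(y)\le h(y):=\mathbf E_0^y\sum_{j=0}^{\sigma_m-1}d_{m-j}(Y_j).$$

Each summand is at least 1. So $h$ and $f(y):=h(y)-\mathbf E_0^y\sigma_m$ are both nonnegative and nonincreasing. By a change of measure and (A.12),
$$f(y)=\mathbf E_0^y\sum_{0\le j<i<\sigma_m}\Lambda_{j+1}\cdots\Lambda_i\le z(y).$$
It follows from (A.14) and (A.1) that
$$G_{m+1}\le\mu_{N+1}(h)\le\mu_t(f)+mS\le Z_m+mS. \tag{A.15}$$

To prove (iii), take $m=N-1$ and write $T^\circ=T^*(c_N)$. Comparing limits shows that $\sigma_m\le T^\circ\le T_a$ when $Y_0=0$. Since $T^\circ$ maximizes $c_N\mathbf E_0T-D(T)$ and $\mathbf E_0T^\circ\le\gamma$, we have $D(T^\circ)\le D^*$. Hence $h(0)\le D^*+\gamma$, and
$$C-D^*\le G_N\le Sh(0)\le S(D^*+\gamma).$$
Dividing by $\gamma$ proves (iii).

**Step III.** *Concentration of the cost near the end.* Let
$$s=\max_{1\le m\le N}K_m/m,\qquad M=C/s,\qquad x=N-M.$$
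We show that
$$(N+1)/2\le M\le N,\qquad xS\le s. \tag{A.16}$$
Clearly $s\ge C/N$. Let $m$ attain the maximum and put $t=N+1-m$. Then $C_t=K_m-K_{m-1}\ge s$, where $K_0=0$. As $C_n/n$ is nonincreasing,
$$C\ge ms+\sum_{n<t}ns/t=s(N+m)/2.$$
This proves the bounds on $M$.

For $k\le t$ let $\pi_k=r_{k,t-k}=\mathbf P_k(\tau_a>t)$, so that $\sum_k\pi_k=C_t$. Let $1\le n<t$; then $S_n>0$ because $C_t>0$. Monotonicity of $r_{k,j}$ in $k$ gives $C_{t-n}\ge\sum_{k>n}\pi_k$. By a change of measure and Chebyshev's inequality under $\mu_n/S_n$,
$$C_t-C_{t-n}\le\sum_{k\le n}\pi_k=\mathbf E_0\big(Y_nq_{t-n}(Y_n);\tau_a>n\big)\le\frac{C_n\,\mu_n(q_{t-n})}{S_n}=\frac{C_n\pi_{n+1}}{S_n}.$$
Put $\alpha_n=s\pi_{n+1}/(C_tS_n)$. Then $0\le\alpha_n\le1$, $S\sum_{n<t}\alpha_n\le s$, and
$$(s-C_{t-n})^+\le\frac s{C_t}(C_t-C_{t-n})^+\le\alpha_nC_n\le\alpha_ns+(C_n-s)^+.$$
Summing over $1\le n<t$ gives $S\sum_{n<t}(s-C_n)\le s^2$. Since $K_m=ms$, the last sum equals $Ns-C=xs$. This proves (A.16).

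**Step IV.** *Proof of (i).* We have $K_m\le C-C(M-m)^+/M$. Moreover,
$$\sum_{m\ge0}(M-m)^+\ge\frac{M(M+1)}2,\qquad \sum_{m\ge0}(m+1)(M-m)^+\ge\frac{M(M+1)(M+2)}6.$$
Indeed, equality holds at the integers, the left sides are linear between integers, and the right sides are convex. The first inequality gives
$$K\le\frac{N-1+x}2\,C. \tag{A.17}$$

By (A.10) and (A.15), $(m+2)G_{m+1}\le mG_m+K_m+mS$. Multiply by $m+1$, sum over $1\le m<N$, and use the second inequality:
$$\frac{G_N}C\le\frac12-\frac{(M+1)(M+2)}{6N(N+1)}+\frac{(N-1)S}{3C}\le\frac12-\frac{M^2}{6N^2}+\frac{NS}{3C}. \tag{A.18}$$

For $3\le N\le10$, (i) follows from Theorem 2. Let $N>10$. By (A.6), it suffices to show that $G_N/C\le1/2+1/N$. If $x\le3$, this follows from (A.11) and (A.17). If $x>3$, then $xM\ge3(N-3)\ge2N$, because $x<N/2$. By (A.16),
$$\frac{NS}{3C}\le\frac N{3xM}=\frac M{3xN}+\frac1{3N}+\frac1{3M}\le\frac{M^2}{6N^2}+\frac1N,$$
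and (A.18) gives the required bound.

**Step V.** *Proof of (ii).* By (A.6), it suffices to exclude, for large $N$, the inequality
$$G_N>\frac{N-1}{2N}\,C. \tag{A.19}$$
Suppose that it holds and that $N\ge600$. Since $M>N/2$, (A.18) gives
$$\frac{NS}{3C}>\frac1{24}-\frac1{2N}>\frac3{80}.$$
Therefore $C<9N$ and, by (A.16), $x<18$. Put $\mathcal E=K-(N-1)C/2$. From (A.11), (A.19), (A.3) and (A.17),
$$\sum_{m=1}^{N-1}(Z_m+\zeta B_m)<\mathcal E\le\min\{L/2,\ 9C\}. \tag{A.20}$$

We first show that the limit $a$ is large. By (A.10), $G_{m+1}\le(m+1)^{-1}\sum_{i\le m}K_i\le ms/2$. Also $K>(N-1)C/2$ and $Ns=NC/M\le3C/2$. Since $Z_m+\zeta B_m\ge\zeta(K_m-G_{m+1})$, (A.20) gives
$$\mathcal E>\zeta\Big(K-\frac{N(N-1)s}4\Big)\ge\frac{\zeta(N-1)C}8.$$
Let $q=q_1(0)=\mathbf E_0(\Lambda_1;\Lambda_1<a)\le a\zeta$. If $q\le1/2$, then $\delta\le\sum_{l\ge1}q^l\le2q$, so $\mathcal E\le qC$. If $q>1/2$, then $\mathcal E\le9C\le18qC$. In both cases $\mathcal E\le18a\zeta C$. Hence
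$$a>(N-1)/144\ge N/150. \tag{A.21}$$

Next let $\eta=\mathbf P_1(\Lambda_1<\sqrt a)$. We have $q_2(0)\le\mathbf P_1(\Lambda_1\Lambda_2<a)\le2\eta$, so $r_{k,j}\le(2\eta)^{\lceil j/2\rceil}$ for $j\ge1$. If $\eta\le1/4$, then
$$L\le N\sum_{i\ge1}(4i-1)(2\eta)^i\le28\eta N.$$
If $\eta>1/4$, then $9C\le324\eta N$. In both cases
$$\mathcal E\le324\,\eta N. \tag{A.22}$$

Finally we bound $\sum_m Z_m$ from below. Since $c_{m+1}\ge c_N$ and $T^\circ\le T_a$, we have $Z_m\ge\sum_{n=N+1-m}^N\mathbf E_0(Y_n;T^\circ>n)$. Thus
$$\sum_{m=1}^{N-1}Z_m\ge\sum_{n=1}^{N-1}n\,\mathbf E_0(Y_{n+1};T^\circ>n+1).$$

Let $n_0=\lfloor N/600\rfloor$ and $1\le n\le n_0$. The first limit of $T^\circ$ is $a$. By Theorem 4, proved below using only Step I, its first $n_0+1$ limits are at least $a/2$. Under $\mathbf P_0$, $Y_n$ is a submartingale with mean $n$. Doob's inequality and (A.21) therefore give $\mathbf P_0(T^\circ\le n)\le2n/a\le1/2$.

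On the event $\{T^\circ>n,\ 1+Y_n\le\sqrt a/2,\ \Lambda_{n+1}<\sqrt a\}$ we have $T^\circ>n+1$. Using $Y_{n+1}\ge\Lambda_{n+1}$, independence and Markov's inequality, we get
$$\mathbf E_0(Y_{n+1};T^\circ>n+1)\ge\eta\Big(\frac12-\frac{2(1+C_n)}{\sqrt a}\Big).$$
As $\sum_{n\le n_0}(1+C_n)\le10N$, it follows from (A.21) that
$$\sum_{m=1}^{N-1}Z_m\ge\eta\Big(\frac{n_0^2}4-20n_0\sqrt{150N}\Big).$$
Together with (A.20) and (A.22), this forces $\eta>0$ and
$$n_0^2/4-20n_0\sqrt{150N}<324N,$$
which is false for $N\ge10^{12}$. Hence (A.19) fails for such $N$, and $R\le2N/(N+1)$. Section 4.1 gives the matching lower bound. $\square$

**Proof of Theorem 4.** Since $y_n(c)=b_{N+1-n}(c)$, the limits are nonincreasing in $n$. We prove by induction on $m\ge1$ that
$$Q_m(\theta y)\ge\theta Q_{m+1}(y),\qquad y\ge0,\quad\theta=\frac m{m+1}. \tag{A.23}$$
Taking $y=b_{m+1}$ then gives $b_m/m\ge b_{m+1}/(m+1)$, which is the remaining assertion.

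We first claim that
$$V_{m-1}(u)\ge\theta V_m(u/\theta)-\frac{\Delta_m(u)}{m+1},\qquad u\ge0. \tag{A.24}$$
For $m=1$ this says that $V_1(2u)\le V_1(u)$. For $m\ge2$, taking positive parts in the induction hypothesis gives $V_{m-1}(u)\ge\frac{m-1}mV_m\big(\frac{mu}{m-1}\big)$. Therefore
$$V_{m-1}(u)=\theta V_{m-1}(u)+\frac{V_m(u)-\Delta_m(u)}{m+1}\ge\theta\Big[\frac{m-1}mV_m\Big(\frac{mu}{m-1}\Big)+\frac1mV_m(u)\Big]-\frac{\Delta_m(u)}{m+1},$$
and (A.24) follows from the convexity of $V_m$.

The function $g(v)=\mathbf E_0V_m(v\Lambda_1)$ is convex, so
$$g(1+y+1/m)\ge g(1+y)-\frac{g(0)-g(1)}m.$$
Apply (A.24) with $u=(1+\theta y)\Lambda_1\ge\Lambda_1$. Since $\Delta_m$ is nonincreasing,
$$\begin{aligned}
Q_m(\theta y)&\ge c-\theta y+\theta g(1+y+1/m)-\frac{\mathbf E_0\Delta_m(\Lambda_1)}{m+1}\\
&\ge\theta Q_{m+1}(y)+\frac{c-g(0)+g(1)-\mathbf E_0\Delta_m(\Lambda_1)}{m+1}.
\end{aligned}$$
The last numerator equals $c+\mathbf E_0V_{m-1}(\Lambda_1)-V_m(0)$, which is zero by (A.4). This proves (A.23). $\square$

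## References

Arnosti, N. and Ma, W. (2021) Tight guarantees for static threshold policies in the prophet secretary problem. arXiv:2108.12893.

Chow, Y. S., Robbins, H. and Siegmund, D. (1971) *Great Expectations: The Theory of Optimal Stopping.* Houghton Mifflin, Boston.

Gapeev, P. V. and Peskir, G. (2006) The Wiener disorder problem with finite horizon. *Stochastic Process. Appl.*, **116**, 1770-1791.

Gittins, J. C. (1979) Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. Ser. B*, **41**, 148-177.

Han, D., Tsung, F. and Xian, J. (2019) Optimal sequential tests for monitoring changes in the distribution of finite observation sequences. arXiv:1907.13421.

Han, D., Tsung, F., Xian, J. and Yu, M. (2022) Optimal sequential tests for monitoring changes in the distribution of finite observation sequences. *Statist. Sinica*, **32**, 1317-1342.

Huang, Y.-H. and Veeravalli, V. V. (2025) Finite-horizon quickest change detection balancing latency with false alarm probability. arXiv:2511.12803.

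Moustakides, G. V. (1986) Optimal stopping times for detecting changes in distributions. *Ann. Statist.*, **14**, 1379-1387.

Page, E. S. (1954) Continuous inspection schemes. *Biometrika*, **41**, 100-115.

Pollak, M. and Tartakovsky, A. G. (2009) Optimality properties of the Shiryaev-Roberts procedure. *Statist. Sinica*, **19**, 1729-1739.

Roberts, S. W. (1966) A comparison of some control chart procedures. *Technometrics*, **8**, 411-430.

Samuel-Cahn, E. (1984) Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Ann. Probab.*, **12**, 1213-1216.

Shiryaev, A. N. (1963) On optimum methods in quickest detection problems. *Theory Probab. Appl.*, **8**, 22-46.

Tajer, A. (2026) Pollak's minimax quickest change detection: non-asymptotic optimality. arXiv:2608.29491.

Uru, C., Dayanik, S. and Sezer, S. O. (2023) Compound Poisson disorder problem with uniformly distributed disorder time. *Bernoulli*, **29**, 2272-2294.

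Weber, R. (1992) On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.*, **2**, 1024-1033.
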